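# When Is Conservative State Value Estimation Conservative? A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning methods often guard against over-estimation by adding a penalty to the Bellman iteration. Conservative State Value Estimation (CSVE), due to Chen et al., penalizes states drawn from a distribution $d$. Its main theorem asserts that, for any $d$ supported on the data and different from the data distribution, a large penalty makes the estimate a lower bound in expectation under $d$. We show that this statement is false, already with two states and no sampling error, so it cannot be proved at full strength.

We then prove the lower bound, with a corrected threshold, for the distribution that the CSVE algorithm uses: the one-step successors of the data. The proof needs only $1+x\le e^x$ and Jensen's inequality. We also show that the lower bound holds for every $d$ exactly when the data distribution is stationary for the target policy in the empirical model.

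## 1 Introduction

Offline reinforcement learning (RL) evaluates and improves policies from a fixed dataset. Errors at poorly covered states cannot be corrected by new experience, so one would like value estimates that err on the low side.

Conservative Q-Learning (CQL) [2] obtains such estimates by penalizing unfamiliar actions, and COMBO [3] by penalizing model rollouts. CSVE [1] penalizes state values directly. Its main result [1, Theorem 3.2] promises an expected lower bound under an arbitrary penalized distribution $d$. The argument observes that the penalty has positive mean under $d$, and infers that the penalty *accumulated along trajectories* does too. That inference fails: the penalty takes both signs, and the policy may move to states where it is a bonus.

This paper therefore does not prove the published statement. It refutes that statement and gives short, self-contained proofs of corrected ones. The contributions are:

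- **A counterexample.** For every discount factor, there is a two-state problem in which CSVE over-estimates for every positive penalty weight (Theorem 3.2).
- **A short proof for the algorithm's distribution.** When $d$ is the next-state distribution of the data, the lower bound holds for large weights. The key step is one chain of three inequalities (Theorem 3.3). A second argument gives a threshold in terms of the $\chi^2$-divergence (Theorem 3.4).
- **The exact scope of the general claim.** We determine when the lower bound holds for all $d$ (Theorem 3.5), and state what the published threshold guarantees for arbitrary $d$ (Theorem 3.6).

## 2 Preliminaries

**Offline Reinforcement Learning.** Let $M=(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ be a finite Markov decision process with $0<\gamma<1$. A dataset $D$ with discounted state distribution $d_u$ gives empirical transition probabilities $\hat P$ and rewards $\hat r$. We assume $|r|,|\hat r|\le R_{\max}$.

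Fix a target policy $\pi$. Let $P^\pi,\hat P^\pi$ be its state transition matrices and $r^\pi,\hat r^\pi$ its mean rewards. Distributions are row vectors, and functions are column vectors. Put

$$\mathcal B^\pi V=r^\pi+\gamma P^\pi V,\qquad G=(I-\gamma P^\pi)^{-1}=\sum_{t\ge0}(\gamma P^\pi)^t,$$

and define $\hat{\mathcal B}^\pi$ and $\hat G$ likewise from $\hat r^\pi$ and $\hat P^\pi$. Both $G$ and $\hat G$ have nonnegative entries. The true value function is $V^\pi=Gr^\pi$.

**Sampling Error.** Following [1, 2], we assume that with probability at least $1-\delta$,

$$|\hat{\mathcal B}^\pi V(s)-\mathcal B^\pi V(s)|\le\varepsilon(s):=\mathbb E_{a\sim\pi(\cdot|s)}\frac{C_{r,t,\delta}R_{\max}}{(1-\gamma)\sqrt{|D(s,a)|}}\tag{1}$$

for all $s$ and all $V$ with $\|V\|_\infty\le R_{\max}/(1-\gamma)$. Here $C_{r,t,\delta}$ is a constant and $|D(s,a)|$ counts the occurrences of $(s,a)$. For an unseen pair, $|D(s,a)|^{-1/2}$ stands for a large finite number. All guarantees below hold on the event (1).

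**Conservative State Value Estimation.** Given a state distribution $d\ne d_u$ and a weight $\alpha\ge0$, tabular CSVE iterates

$$\hat V^{k+1}=\hat{\mathcal B}^\pi\hat V^k-\alpha g,\qquad g(s):=\frac{d(s)}{d_u(s)}-1.\tag{2}$$

We take $d_u>0$, so that (2) is defined at every state (see also Remark 3). Since $d=(1+g)d_u$,

$$\mathbb E_{d_u}[g]=0,\qquad \chi^2:=\mathbb E_d[g]=\mathbb E_{d_u}[g^2]>0.$$

**The Published Claims.** Write $\hat V^\pi=\lim_k\hat V^k$. Theorem 3.2 of [1] asserts that

$$\mathbb E_d[\hat V^\pi]\le\mathbb E_d[V^\pi]\tag{A}$$

for every $d\neq d_u$ and every $\alpha\ge\alpha_0:=\mathbb E_d[\varepsilon]/\chi^2$. Its companion, Theorem 3.3 of [1], asserts that

$$\mathbb E_{d_u}[\hat V^\pi]\le\mathbb E_{d_u}[V^\pi]+\mathbb E_{d_u}[G\varepsilon].\tag{B}$$

## 3 Lower Bounds for Conservative State Value Estimation

Both claims depend on the *accumulated penalty*

$$h:=\hat Gg,\qquad\text{which satisfies}\qquad h=g+\gamma\hat P^\pi h.\tag{3}$$

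This section states the results, and Appendix A proves them.

### 3.1 Conservative Off-policy Evaluation

We first separate the penalty from the sampling error.

**Lemma 3.1.** *The iteration (2) converges, and at every state*

$$\hat V^\pi-V^\pi\le\hat G\varepsilon-\alpha h\qquad\text{and}\qquad\hat V^\pi-V^\pi\le G\varepsilon-\alpha h.$$

Thus (A) holds for large $\alpha$ if $\mathbb E_d[h]>0$. In general, however, this mean can be negative.

**Theorem 3.2 (Counterexample).** *For every $\gamma\in(0,1)$, there are a two-state problem with $\hat{\mathcal B}^\pi=\mathcal B^\pi$ and a distribution $d\ne d_u$ such that, for all $\alpha>0$,*

$$\mathbb E_d[\hat V^\pi-V^\pi]=\frac{\alpha\gamma^3}{1-\gamma},\qquad\mathbb E_{d_u}[\hat V^\pi-V^\pi]=\frac{\alpha\gamma^2}{1-\gamma}.$$

*Hence (A) fails for every $\alpha>0$, and (B) fails for all large $\alpha$.*

The algorithm in [1, Section 4.1] makes a particular choice of $d$. It draws a state from the data and an action from $\pi$, then penalizes the predicted next state. In the tabular setting this gives $d=d_u\hat P^\pi$. Our main result recovers both claims for this choice, with no restriction on the dynamics or the discount factor.

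**Theorem 3.3 (Lower bound).** *Let $d=d_u\hat P^\pi\ne d_u$. Then $\mathbb E_d[h]>0$, and (A) holds whenever*

$$\alpha\ge\frac{\mathbb E_d[\hat G\varepsilon]}{\mathbb E_d[\hat Gg]}.\tag{4}$$

*In particular, without sampling error any $\alpha>0$ suffices. Moreover, (B) holds for every $\alpha\ge0$.*

The denominator in (4) can be replaced by the one in $\alpha_0$, at the cost of a factor of two.

**Theorem 3.4 (Explicit threshold).** *Let $d=d_u\hat P^\pi\ne d_u$. Then $\mathbb E_d[h]\ge\chi^2/2$. Hence (A) holds whenever*

$$\alpha\ge\alpha_1:=2\,\mathbb E_d[\hat G\varepsilon]/\chi^2.$$

**Remark 1.** Threshold (4) is the best that (1) allows. If $\hat P=P$ and $\hat r^\pi=r^\pi+\varepsilon$, then Lemma 3.1 holds with equality, and (A) is equivalent to (4). The published $\alpha_0$ can be too small even when $d=d_u\hat P^\pi$ (Example A.2).

**Remark 2.** Taking $d$ to be the discounted state distribution of $\pi$ does not rescue (A), even if $\pi$ and the behavior policy share their initial state (Example A.1).

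**Remark 3.** Theorems 3.3 and 3.4 also hold under the weaker condition $\operatorname{supp}d\subseteq\operatorname{supp}d_u$ used in [1], however $g$ is defined off the support. For $d=d_u\hat P^\pi$, this condition says that $\hat P^\pi$ never leaves $\operatorname{supp}d_u$, so the arguments about $h$ apply on that set.

**Remark 4.** The results concern the tabular iteration, with one kernel $\hat P$ used for both backups and next-state sampling. They do not cover neural approximation or a separately biased dynamics model.

**Comparison with prior work:** The argument in [1] uses a contraction lemma, an interpolation lemma from [3], and the assertion $\mathbb E_d[Gg]>0$, which Theorem 3.2 refutes. It also applies the sampling bound to $\hat V^\pi$, whose norm grows with $\alpha$. The proof of Theorem 3.3 uses neither lemma, establishes the positivity it needs, and applies (1) only to unpenalized value functions.

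### 3.2 Guarantees for General State Distributions

We now return to arbitrary $d$. Even if any finite threshold is allowed, the published claim requires stationarity.

**Theorem 3.5.** *Fix the dataset and the policy $\pi$.*

1. *If $d_u\hat P^\pi=d_u$, then for every $d\ne d_u$, (A) holds for $\alpha\ge\alpha_1$ and (B) holds for $\alpha\ge0$.*
2. *Otherwise, there are distributions $d$ arbitrarily close to $d_u$ for which both (A) and (B) fail for all large $\alpha$.*

If we keep all the published hypotheses, including the threshold $\alpha_0$, we obtain a different conclusion.

**Theorem 3.6.** *For every $d\ne d_u$ and every $\alpha\ge\alpha_0$,*

$$\mathbb E_d\big[(I-\gamma\hat P^\pi)(\hat V^\pi-V^\pi)\big]\le0.$$

*In particular, if $d=(1-\gamma)\nu\hat G$ is the empirical discounted state distribution of $\pi$ started from $\nu$, then $\mathbb E_\nu[\hat V^\pi]\le\mathbb E_\nu[V^\pi]$. If $d\hat P^\pi=d$, then (A) holds with the published threshold.*

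## 4 Related work

**Conservative Value Estimation:** The iteration (2) and the choice of one-step successors are due to Chen et al. [1]. Analyzing a penalized fixed point through $(I-\gamma P^\pi)^{-1}$ follows CQL [2]. There the action-averaged penalty is nonnegative at each state, so its accumulation is automatically nonnegative. PessORL [4] earlier combined a state penalty of the present kind with the CQL penalty. Its lower bound requires the action penalty to dominate. We know of no earlier correction of [1, Theorem 3.2], or earlier proof of Theorem 3.3.

**Model-Based Algorithms:** COMBO [3, Proposition 4.1] penalizes the discounted occupancy of the policy and bounds the value under the initial distribution. Theorem 3.6 is the state-value form of that idea, and we claim no novelty for it. The penalized and evaluated distributions differ in COMBO, so its bound is not an instance of (A).

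**Theoretical Results:** Lemma 3.1 is a form of the standard simulation lemma [5]. The first part of Theorem 3.5 uses the fact that a Markov kernel is nonexpansive in $L^2$ of its stationary distribution, as in Tsitsiklis and Van Roy [6]. Inequality (6) below, used only for Theorem 3.4, is classical. It is a case of data processing for relative entropy, and belongs to the variational theory of Friedland and Karlin [7] and Donsker and Varadhan [8]. It also follows from the relative-entropy contraction used by van der Laan and Kallus [9, Section 3.1]. We include its proof.

## 5 Conclusions

The CSVE penalty is not conservative for an arbitrary penalized distribution. It is conservative for the one-step successors of the data, because an expectation under that distribution can be computed in two ways: by reweighting the data with $1+g$, or by taking one transition. Comparing the two for the function $e^{-h}$ proves the lower bound. We have not addressed function approximation or the policy improvement statements of [1].

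## A Proofs

**Notation.** Let $V_0=\hat G\hat r^\pi$ be the unpenalized empirical value function. Let $m=(1-\gamma)d_u\hat G$ be the empirical discounted state distribution of $\pi$ started from the data. It satisfies

$$m=(1-\gamma)d_u+\gamma m\hat P^\pi.\tag{5}$$

In the examples, $M_n$ is the process with $\mathcal S=\mathcal A=\{1,\dots,n\}$ and zero rewards, in which action $a$ always leads to state $a$. Thus $V^\pi=0$. The datasets contain every state-action pair, so $\hat P=P$. Rewards are observed exactly unless stated otherwise.

**Proof of Lemma 3.1:** Unrolling (2) gives a geometric series with limit $\hat G(\hat r^\pi-\alpha g)=V_0-\alpha h$. Subtracting $V^\pi=\mathcal B^\pi V^\pi$ from $V_0=\hat{\mathcal B}^\pi V_0$ gives

$$V_0-V^\pi=\hat G\,(\hat{\mathcal B}^\pi V^\pi-\mathcal B^\pi V^\pi)=G\,(\hat{\mathcal B}^\pi V_0-\mathcal B^\pi V_0).$$

Both $V^\pi$ and $V_0$ have norm at most $R_{\max}/(1-\gamma)$. Now apply (1) and the nonnegativity of $\hat G$ and $G$. ∎

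**Proof of Theorem 3.2:** In $M_2$, let the initial distribution and the behavior policy be uniform, so that $d_u=(\frac12,\frac12)$. Let $\pi$ always choose action 2, and take $d=(\frac{1+\gamma}2,\frac{1-\gamma}2)$.

Then $g=(\gamma,-\gamma)$. Every state after the first is state 2, so $h=g-\gamma^2/(1-\gamma)$. The two formulas follow from $\hat V^\pi-V^\pi=-\alpha h$, together with $\mathbb E_d[g]=\gamma^2$ and $\mathbb E_{d_u}[g]=0$. ∎

**Proof of Theorem 3.3:** Put $Z=\mathbb E_d[e^{-h}]$. Then

$$Z=\mathbb E_{d_u}\big[(1+g)e^{-h}\big]\;<\;\mathbb E_{d_u}\big[e^{-\gamma\hat P^\pi h}\big]\;\le\;\mathbb E_d\big[e^{-\gamma h}\big]\;\le\;Z^\gamma.$$

The first inequality uses $1+g\le e^g$ and (3), and is strict because $g\not\equiv0$. The second is Jensen's inequality over one transition, together with $d_u\hat P^\pi=d$. The third is Jensen's inequality for the concave function $x^\gamma$.

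Since $\gamma<1$, it follows that $Z<1$. Therefore $\mathbb E_d[h]\ge\mathbb E_d[1-e^{-h}]=1-Z>0$.

Averaging the first bound of Lemma 3.1 under $d$ now gives (A) whenever (4) holds. By (3), $\mathbb E_{d_u}[h]=\gamma\,\mathbb E_d[h]>0$, so averaging the second bound under $d_u$ gives (B). ∎

**Proof of Theorem 3.4:** Consider the chain that restarts from the data,

$$Q(s,s')=(1-\gamma)d_u(s')+\gamma\hat P^\pi(s,s').$$

By (5), $mQ=m$. Also $d_uQ=y\,d_u$, where $y:=1+\gamma g\ge1-\gamma>0$.

Draw $s\sim m$ and $s'\sim Q(s,\cdot)$, and put $f=d_u/m$. Then

$$\mathbb E[f(s)\mid s']=\frac{(d_uQ)(s')}{m(s')}=f(s')y(s').$$

Jensen's inequality gives $\mathbb E\log f(s)\le\mathbb E\log f(s')+\mathbb E\log y(s')$. Since $s$ and $s'$ both have law $m$,

$$\mathbb E_m[\log y]\ge0.\tag{6}$$

We combine this with two pointwise bounds. The first is

$$y-1-\log y=\int_1^y\frac{t-1}{t}\,dt\ge\frac{(y-1)^2}{2\max(1,y)}.$$

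The second comes from keeping two terms of the series for $m$:

$$m\ge(1-\gamma)(d_u+\gamma d)=(1-\gamma)(y+\gamma)\,d_u\ge(1-\gamma)\max(1,y)\,d_u.$$

Together they yield

$$\gamma\,\mathbb E_m[g]\ge\mathbb E_m[y-1-\log y]\ge\frac{1-\gamma}{2}\,\mathbb E_{d_u}[(y-1)^2]=\frac{(1-\gamma)\gamma^2}{2}\,\chi^2.$$

Finally, $\mathbb E_m[g]=(1-\gamma)\mathbb E_{d_u}[h]=(1-\gamma)\gamma\,\mathbb E_d[h]$. Hence $\mathbb E_d[h]\ge\chi^2/2$, and Lemma 3.1 gives (A) for $\alpha\ge\alpha_1$. ∎

**Proof of Theorem 3.5:** For any $d$,

$$\mathbb E_d[h]=\mathbb E_{d_u}[h]+\mathbb E_{d_u}[gh].\tag{7}$$

Suppose that $d_u\hat P^\pi=d_u$. Averaging (3) under $d_u$ gives $\mathbb E_{d_u}[h]=0$, so (B) follows from Lemma 3.1. By (3), Jensen's inequality and stationarity,

$$\mathbb E_{d_u}[(h-g)^2]=\gamma^2\,\mathbb E_{d_u}[(\hat P^\pi h)^2]\le\mathbb E_{d_u}[h^2].$$

Expanding the square gives $\mathbb E_{d_u}[gh]\ge\chi^2/2$. By (7) and Lemma 3.1, (A) holds for $\alpha\ge\alpha_1$.

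Suppose instead that $d_u\hat P^\pi\ne d_u$. Then $m\ne d_u$ by (5), so $w=m/d_u-1$ is not identically zero. It has mean zero under $d_u$, so $d=(1-tw)d_u$ is a distribution for small $t>0$. For this $d$ we have $g=-tw$, and

$$\mathbb E_{d_u}[h]=-\frac{t\,\mathbb E_m[w]}{1-\gamma}=-\frac{t\,\mathbb E_{d_u}[w^2]}{1-\gamma}<0,\qquad\mathbb E_{d_u}[gh]=t^2\,\mathbb E_{d_u}[w\,\hat Gw].$$

By (7), $\mathbb E_d[h]$ is also negative for small $t$. Since $\hat V^\pi=V_0-\alpha h$, the left sides of (A) and (B) tend to $+\infty$ with $\alpha$, while their right sides stay fixed. ∎

**Proof of Theorem 3.6:** The fixed point equation of (2) and the bound (1) give

$$(I-\gamma\hat P^\pi)(\hat V^\pi-V^\pi)=\hat{\mathcal B}^\pi V^\pi-\mathcal B^\pi V^\pi-\alpha g\le\varepsilon-\alpha g.$$

The mean of the right side under $d$ is $\mathbb E_d[\varepsilon]-\alpha\chi^2\le0$. In the two special cases, $d(I-\gamma\hat P^\pi)$ equals $(1-\gamma)\nu$ and $(1-\gamma)d$, respectively. ∎

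**Example A.1 (Penalizing the target policy's own distribution).** In $M_2$, take $\gamma=\frac12$ and start at state 1. The uniform behavior policy has $d_u=(\frac34,\frac14)$. Let $\pi$ choose the two actions with probabilities $(\frac35,\frac25)$ at both states. Its discounted state distribution is $d=(\frac45,\frac15)$.

Then $g=(\frac1{15},-\frac15)$ and $h=g-\frac1{25}$, so $\mathbb E_d[h]=-\frac2{75}$. Thus (A) fails for every $\alpha>0$.

**Example A.2 (The published threshold).** In $M_3$, take $d_u$ uniform and all counts equal, so that $\varepsilon$ is constant. Take the counts large enough that $0<\varepsilon\le R_{\max}$. Suppose that noisy reward observations give $\hat r\equiv\varepsilon$, which (1) permits. Let $\pi$ move $1\to2$, $2\to3$ and $3\to2$.

Then $d=d_u\hat P^\pi=(0,\frac23,\frac13)$, $g=(-1,1,0)$ and $\alpha_0=\frac32\varepsilon$. Solving (3) gives $h(2)=1/(1-\gamma^2)$ and $h(3)=\gamma/(1-\gamma^2)$. At $\alpha=\alpha_0$,

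$$\mathbb E_d[\hat V^\pi-V^\pi]=\frac{\varepsilon}{1-\gamma}-\frac{\varepsilon(2+\gamma)}{2(1-\gamma^2)}=\frac{\varepsilon\gamma}{2(1-\gamma^2)}>0.$$
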